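\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{model}{Model}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ima}{Im}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\yF}{y_{\rm F}}
\newcommand{\yN}{y_{\rm NS}}

\begin{document}

\title{Cournot games of arbitrary size with isoelastic demands and diseconomies of scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li determined local stability conditions for five heterogeneous duopolies with price $1/Q$ and quadratic costs. We allow any number of firms, any mixture of his five types of players, arbitrary smooth increasing convex costs, and the price $Q^{-\eta}$ with $0<\eta\le1$. A necessary and sufficient condition is given for the linear stability of the positive equilibrium, whenever it exists. If the costs are $c_iq_i^\alpha$ with $\alpha\ge2$ and the gradient players have a common speed $K$, the condition reduces to one explicit inequality $K<K^*$, and no Neimark--Sacker bifurcation occurs. For $\eta=1$ the exponent $2$ is sharp, and the stability enhancement by diseconomies of scale extends to any number of active firms when the cost coefficients are scaled up sufficiently. Finally, for $\eta=1$ and quadratic costs, every positive trajectory converges to the equilibrium if each gradient player has speed $K_i\le1/\sqrt{2c_i}$.
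\end{abstract}

\section{Models}

Suppose that $n\ge2$ firms supply one good. Let $q_i(t)$ be the output of firm $i$ at period $t$, and write $Q=\sum_iq_i$ and $Q_{-i}=Q-q_i$. The demand is isoelastic, with price
$$p(Q)=Q^{-\eta},\qquad 0<\eta\le1.$$
Each cost function $C_i$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $C_i'>0$ and $C_i''\ge0$. For $Q_{-i}>0$ the profit $q_ip(Q)-C_i(q_i)$ is strictly concave in $q_i$. We denote its maximizer by $R_i(Q_{-i})$ and the marginal profit by
$$\Phi_i(q)=p(Q)+q_ip'(Q)-C_i'(q_i).$$
Every firm belongs to one of the five types considered by Li \cite{Li}.

A \emph{rational} player responds to the current outputs of its rivals:
$$q_i(t+1)=R_i(Q_{-i}(t+1)).$$

An \emph{adaptive} player moves toward its best response to the previous outputs:
$$q_i(t+1)=(1-L_i)q_i(t)+L_iR_i(Q_{-i}(t)),\qquad 0<L_i\le1.$$
The \emph{boundedly rational} player of Puu \cite{Puu} is the case $L_i=1$, and we count it as adaptive.

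A \emph{local monopolistic approximation} (LMA) player \cite{BNS} replaces the price function by its tangent. Thus $q_i(t+1)$ maximizes
$$x\,\bigl[p(Q(t))+p'(Q(t))(x-q_i(t))\bigr]-C_i(x),\qquad x\ge0.$$

A \emph{gradient} player with speed $K_i>0$ follows its marginal profit:
$$q_i(t+1)=q_i(t)+K_iq_i(t)\Phi_i(q(t)).$$

Let $\cR$ be the set of rational players, $\cN$ the set of all other players, and $\cG\subseteq\cN$ the set of gradient players. We assume $\cN\ne\emptyset$, since otherwise nothing moves.

At a positive Nash equilibrium $E=(q_1^*,\dots,q_n^*)$, with price $p^*$ and market shares $s_i=q_i^*/Q^*$, we have
\begin{equation}\label{eq:foc}
(Q^*)^\eta\,C_i'(s_iQ^*)=1-\eta s_i.
\end{equation}
There is at most one such equilibrium: by \eqref{eq:foc}, $Q^*$ determines the shares, and a larger $Q^*$ would make all of them smaller. Put
$$\epsilon_i=\frac{q_i^*C_i''(q_i^*)}{C_i'(q_i^*)},\qquad e_i=\eta s_i+\epsilon_i(1-\eta s_i).$$
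The elasticity $\epsilon_i$ of the marginal cost measures the diseconomies of scale. It is $0$ for linear costs and $1$ for quadratic costs. A firm is called \emph{dominant} if $s_i>1/(1+\eta)$. At most one firm is dominant. We study the following models.

\begin{model}[M, mixed market]
The types, costs and adjustment parameters are arbitrary, subject only to the existence of the positive equilibrium $E$.
\end{model}

\begin{model}[D, diseconomies of scale]
This is Model M with $\cG\neq\emptyset$, with $\epsilon_i\ge1$ for all $i$, and with the restriction
\begin{equation}\label{eq:H}
\text{if $i\in\cG$ is dominant, then } K_ie_i\le K_je_j\text{ for all }j\in\cG.
\end{equation}
\end{model}

\begin{model}[P, power costs]
This is Model M with $\cG\neq\emptyset$, with $C_i(q_i)=c_iq_i^\alpha$ where $c_i>0$ and $\alpha\ge1$, and with $K_i=K$ for all $i\in\cG$.
\end{model}

Condition \eqref{eq:H} is automatic if there is only one gradient player, or if no gradient player is dominant. Model P with $\alpha\ge2$ is a special case of Model D, because $e_i=\alpha-1-(\alpha-2)\eta s_i$ is nonincreasing in $s_i$.

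For the costs $c_iq_i^\alpha$ with $\alpha>1$, the equilibrium always exists. Indeed, \eqref{eq:foc} defines continuous share functions $s_i(Q)$, as in \cite{CH}, which decrease strictly from $1/\eta$ to $0$. Hence $\sum_is_i(Q)=1$ has exactly one solution. If the firms in $\cN$ produce $Y>0$ in total, the equation $\sum_{i\in\cR}s_i(Q)+Y/Q=1$ shows in the same way that the joint response of the rational players is unique, positive and continuous in $Y$.

The five models GR, GB, GL, GA and GG of \cite{Li} have $n=2$, $\eta=1$ and quadratic costs. For the first three, Li and Su \cite{LiSu} and Li and Jiang \cite{LiJiang} obtained necessary and sufficient conditions and showed that stability is lost only by period doubling. Four particular markets with two to five firms and identical quadratic costs are treated in \cite{LiInc}. These papers rely on symbolic computation in a fixed dimension. For general $n$, Matsumoto and Szidarovszky \cite{MS} handled two or three groups of identical firms with linear costs. Theorems \ref{thm:M}--\ref{thm:P} below restrict neither the number of firms, nor the mixture of types, nor the asymmetry of the firms. Theorem \ref{thm:global} adds a global statement, which applies in particular to the five duopolies.

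\section{Local Stability}

As in \cite{Li}, we call $E$ \emph{locally stable} if all eigenvalues of the Jacobian matrix lie in the open unit disk. We first reduce this property to a question on one rational function.

Let $x_i=q_i-q_i^*$ and $X=\sum_ix_i$. By \eqref{eq:foc}, the linear part of $q_i^*\Phi_i$ at $E$ is $-p^*e_i(x_i+w_iX)$, where
$$w_i=\frac{\eta s_i\,(1-(1+\eta)s_i)}{e_i}.$$
Since $e_i\ge\eta s_i$, we have $w_i>-1$. Moreover, $w_i<0$ exactly when firm $i$ is dominant, and then $w_j>0$ for all $j\ne i$. Consequently
$$w_0:=1+\sum_{i\in\cR}w_i>0,\qquad \Omega:=1+\sum_{i=1}^nw_i>0.$$
To first order, a rational player satisfies $x_i=-w_iX$, so that $X=w_0^{-1}\sum_{i\in\cN}x_i$. By the implicit function theorem, the dynamics near $E$ is a $C^1$ map of the outputs of the firms in $\cN$. Its linear part is
$$x_i(t+1)=x_i(t)-\mu_i\bigl(x_i(t)+w_iX(t)\bigr),$$
where $\mu_i>0$ and $y_i:=2/\mu_i-1>-1$ are as follows.
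$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
&\text{gradient}&\text{adaptive}&\text{LMA}\\\hline
\mu_i&K_ip^*e_i&L_i/(1+w_i)&e_i/(e_i+\eta s_i)\\
y_i&2/(K_ip^*e_i)-1&2(1+w_i)/L_i-1&1+2\eta s_i/e_i
\end{array}
$$
For the last column, write the first order condition of an LMA player as
$$\Phi_i(q(t))+2p'(Q(t))\bigl(q_i(t+1)-q_i(t)\bigr)=C_i'(q_i(t+1))-C_i'(q_i(t)),$$
and note that $q_i^*(C_i''-2p')=p^*(e_i+\eta s_i)$ at $E$. For $i\in\cR$ we set $y_i=-1$.

The Jacobian matrix, indexed by $\cN$, is thus $J=I-\diag(\mu_i)(I+w_0^{-1}w\mathbf 1^T)$. It is a rank one perturbation of a diagonal matrix, so
\begin{equation}\label{eq:det}
\Det(zI-J)=\frac1{w_0}\Bigl(w_0+\sum_{i\in\cN}\frac{\mu_iw_i}{z-1+\mu_i}\Bigr)\prod_{i\in\cN}(z-1+\mu_i).
\end{equation}
Substitute $\xi=(1+z)/(1-z)$. Then $z-1+\mu_i=\mu_i(\xi-y_i)/(1+\xi)$, and \eqref{eq:det} becomes a positive constant times $(1+\xi)^{-|\cN|}\chi(\xi)$, where
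\begin{equation}\label{eq:chi}
\chi(\xi)=f(\xi)\,(\xi+1)\prod_{i\in\cN}(\xi-y_i),\qquad f(\xi)=\frac1{\xi+1}+\sum_{i=1}^n\frac{w_i}{\xi-y_i}.
\end{equation}
The polynomial $\chi$ has degree $|\cN|$ and leading coefficient $\Omega$, and $\chi(-1)\ne0$. Its roots therefore correspond to all the eigenvalues of $J$. In particular, $1$ is never an eigenvalue, and $E$ is locally stable if and only if all roots of $\chi$ have positive real parts.

\subsection{Model M}

In this subsection and the next, the dominant firm, if there is one, is firm $1$, and $u=-w_1\in(0,1)$. Let $\cF$ be the set of non-dominant firms in $\cN$, let $r=|\cF|$, and put
$$g(\xi)=\frac{w_0}{\xi+1}+\sum_{j\in\cF}\frac{w_j}{\xi-y_j},\qquad P(\xi)=(\xi+1)\prod_{j\in\cF}(\xi-y_j).$$
The polynomial $Pg$ has degree $r$. Its roots $\beta_k$ are real and interlace the ordered values $y_{(k)}$ of the $y_j$, $j\in\cF$:
\begin{equation}\label{eq:inter}
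-1<\beta_1\le y_{(1)}\le\beta_2\le\dots\le\beta_r\le y_{(r)}.
\end{equation}
If the $y_j$ are distinct and the $w_j$ are positive, this holds because $g$ decreases from $+\infty$ to $-\infty$ between consecutive poles. The general case follows by continuity, as $(Pg)(-1)\ne0$. We set $\beta_k=+\infty$ for $k>r$.

When the dominant firm belongs to $\cN$, we also use the rational function
$$\psi(\xi)=\xi-\frac u{g(\xi)}.$$
Part (i) of the next theorem is the classical real root criterion, found for adaptive best responses in \cite{BCKS}. Part (ii) settles the remaining case, in which complex eigenvalues may appear.

\begin{theorem}\label{thm:M}
For Model M, the following statements hold.
\begin{enumerate}
\item[(i)] If no firm in $\cN$ is dominant, all eigenvalues of $J$ are real. The equilibrium is locally stable if and only if $y_j>0$ for all $j\in\cN$ and $\sum_{j\in\cN}w_j/y_j<w_0$.
\item[(ii)] Let firm $1\in\cN$ be dominant. Then $\Ima\psi(\ii\omega)=0$ has at most one solution $\omega_0>0$. Put $\yF=\psi(0)$ and $\yN=\psi(\ii\omega_0)$, with $\yN=\yF$ if there is no solution. The equilibrium is locally stable if and only if
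$$\bigl(\beta_1\ge0\ \text{ and }\ y_1>\yN\bigr)\quad\text{or}\quad\bigl(\beta_1<0<\beta_2\ \text{ and }\ \yN<y_1<\yF\bigr).$$
If $\psi$ has a pole at $0$, then $\omega_0$ exists and $\yF$ is not needed.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $\chi=Pg$, so stability means $\beta_1>0$. By \eqref{eq:inter} this requires all $y_j>0$. In that case $g$ decreases from $+\infty$ on $(-1,0]$, and $\beta_1>0$ is equivalent to $g(0)>0$.

(ii) Now $\chi=Pg\cdot(\psi-y_1)$. The zeros $\beta$ of $g$ are real with $g'(\beta)<0$, and $\xi g(\xi)\to\Omega+u$ as $\xi\to\infty$. Hence
\begin{equation}\label{eq:psi}
\psi(\xi)=a\xi+b+\sum_{g(\beta)=0}\frac{\gamma_\beta}{\xi-\beta},\qquad a=\frac{\Omega}{\Omega+u}>0,\quad b\in\mathbb R,\quad\gamma_\beta>0,
\end{equation}
and
$$\frac{\Ima\psi(\ii\omega)}\omega=a-\sum_\beta\frac{\gamma_\beta}{\beta^2+\omega^2}.$$
For $\omega>0$, the right side either equals $a$ identically or increases strictly to $a$. This proves the assertions on $\omega_0$. It also shows that $\psi(\ii\omega)$ lies in the lower half-plane for $0<\omega<\omega_0$ and in the upper half-plane for $\omega>\omega_0$. If there is no $\omega_0$, it lies in the upper half-plane for all $\omega>0$.

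By \eqref{eq:psi}, $\psi$ takes every real value between consecutive poles. So the roots of $\chi$, listed with multiplicity, include
\begin{equation}\label{eq:real}
\xi_k\in[\beta_k,\beta_{k+1}],\qquad k=1,\dots,r-1.
\end{equation}
This holds first for distinct $y_j$, and then in general by continuity. Thus $\beta_2>0$ is necessary for stability, and we assume it from now on.

The roots of $Pg$ that are not poles of $\psi$ are the repeated values among the $y_j$, $j\in\cF$. By \eqref{eq:inter} they are at least $\beta_2$, hence positive. It remains to locate the zeros of $\psi-y_1$. One of them lies on the imaginary axis exactly when $y_1$ equals $\yF$ or $\yN$, so we exclude these values.

Let $Z$ and $\nu$ be the numbers of zeros and poles of $\psi-y_1$ in the open left half-plane. We have $\nu=1$ if $\beta_1<0$, and $\nu=0$ otherwise. Let $\vartheta$ be the change in the argument of $\psi(\ii\omega)-y_1$ as $\omega$ runs from $0$ to $\infty$. Below, $[\,\cdot\,]$ is $1$ for a true statement and $0$ for a false one.

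Suppose that $\beta_1\ne0$. The curve $\psi(\ii\omega)-y_1$ starts at $\yF-y_1$, enters the upper half-plane at $\yN-y_1$, and tends to infinity in the direction $\ii$. Therefore
$$\vartheta=\pi/2+\pi[y_1>\yF]-2\pi[y_1>\yN].$$
Apply the argument principle to a large left half-disk. In the limit its arc contributes $\pi$, so $2\pi(Z-\nu)=\pi+2\vartheta$, that is,
$$Z=\nu+1+[y_1>\yF]-2[y_1>\yN].$$
This formula is valid for every real $y_1$ other than $\yF$ and $\yN$. If $\nu=0$, then $Z\ge0$ forces $\yF\le\yN$, and $Z=0$ exactly when $y_1>\yN$. If $\nu=1$, then $Z=0$ exactly when $\yN<y_1<\yF$.

Finally suppose that $\beta_1=0$. The curve now starts from infinity in the direction $-\ii$, so $\vartheta=\pi-2\pi[y_1>\yN]$. Indent the contour to the left of the pole at $0$, which contributes a further $\pi$. Then $Z=2-2[y_1>\yN]$, and the proof is complete.
\end{proof}

The numbers $\beta_1,\beta_2,\yF,\yN$ do not depend on $y_1$. So the theorem gives the stable speeds of the dominant firm as an interval, possibly empty. An eigenvalue $-1$ occurs at $y_1=\yF$. If $\omega_0$ exists, a complex pair of modulus one occurs at $y_1=\yN$.

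\subsection{Model D}

We show that the complex pair never occurs in this model. Since $\epsilon_i\ge1$, we have $e_i\ge1$. Hence $0\le w_j<s_j$ for every non-dominant firm. If firm $1$ is dominant, write $s=s_1$ and $V=\sum_{j\ge2}w_j$. Then
\begin{equation}\label{eq:key}
V<1-s,\qquad u\le s(2s-1),\qquad 1-u\ge(1-s)(1+2s)>(1+2s)V.
\end{equation}
The table shows that every adaptive or LMA player $j$ satisfies
\begin{equation}\label{eq:slow}
\mu_j\le1\ \text{ if it is not dominant},\qquad \mu_j(1-u)\le1\ \text{ if it is dominant}.
\end{equation}
These inequalities say that $y_j\ge1$ and $y_j\ge1-2u$, respectively. Let $J_0$ be the principal submatrix of $J$ indexed by $\cN\setminus\cG$.

\begin{lemma}\label{lem:slow}
Suppose that $\epsilon_i\ge1$ for all $i$. Then all eigenvalues of $J_0$ lie in the open unit disk. The same is true of $J$ if $K_ip^*e_i\le1$ for all $i\in\cG$.
\end{lemma}

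\begin{proof}
In both cases \eqref{eq:slow} holds for every index of the matrix. Suppose that $x$ is an eigenvector with eigenvalue $z$, where $|z|\ge1$. Extend it by $x_i=-w_iX$ on $\cR$ and, in the case of $J_0$, by $x_i=0$ on $\cG$, so that $X=\sum_{i=1}^nx_i$. We use the fact that $|z-1+\mu|\ge\mu$ for $0<\mu\le1$.

For a non-dominant firm, $(z-1+\mu_j)x_j=-\mu_jw_jX$ gives $|x_j|\le w_j|X|$. For the dominant firm,
$$\bigl(z-1+\mu_1(1-u)\bigr)x_1=\mu_1u(X-x_1)$$
gives $|x_1|\le\frac u{1-u}|X-x_1|$. These bounds also hold for the added coordinates.

If no firm is dominant, then $|X|\le|X|\sum_jw_j$ with $\sum_jw_j<1$. Otherwise $|X|\le|X-x_1|/(1-u)\le|X|\,V/(1-u)$, with $V<1-u$. In either case $X=0$. The bounds then give $x=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:ns}
For Model D, the matrix $J$ has no non-real eigenvalue of modulus one.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:M}(i), we may assume that firm $1\in\cN$ is dominant. Suppose that $f(\ii\omega)=0$ with $\omega>0$. The imaginary and real parts of this equation say that the linear functional
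$$\Lambda(h)=\frac{h(-1)}{1+\omega^2}+\sum_{i=1}^n\frac{w_i\,h(y_i)}{y_i^2+\omega^2}$$
vanishes for $h(y)=1$ and for $h(y)=y$. Since $\Lambda(y^2+\omega^2)=\Omega$, we obtain
\begin{equation}\label{eq:quad}
\Lambda(h)=1-u+V\qquad\text{for every monic quadratic polynomial }h.
\end{equation}

\emph{Case 1: $y_1\ge1-2u$.} The Cauchy--Schwarz inequality and $\Lambda(1)=0$ give
$$\Bigl|\frac u{\ii\omega-y_1}-\frac1{\ii\omega+1}\Bigr|^2=\Bigl|\sum_{j\ge2}\frac{w_j}{\ii\omega-y_j}\Bigr|^2\le V\Bigl(\frac u{y_1^2+\omega^2}-\frac1{1+\omega^2}\Bigr).$$
After clearing denominators,
$$(u+y_1)^2+(1-u)^2\omega^2\le V\bigl(u-y_1^2-(1-u)\omega^2\bigr).$$
So the convex function $H(y)=(u+y)^2+V(y^2-u)$ is negative at $y_1$. By \eqref{eq:key}, we have $1+2s-(4u-1)\ge2(1-s)(1+4s)>0$, and therefore
\begin{align*}
H(1-2u)&=(1-u)\bigl(1-u-(4u-1)V\bigr)>0,\\
H'(1-2u)&=2\bigl(1-u+(1-2u)V\bigr)>0.
\end{align*}
Thus $H>0$ on $[1-2u,\infty)$, a contradiction.

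In the other two cases $y_1<1-2u$, so firm $1$ is a gradient player by \eqref{eq:slow}. By \eqref{eq:H} and \eqref{eq:slow}, every $y_j$ with $j\ge2$ lies in $[-1,y_1]\cup[1,\infty)$.

\emph{Case 2: $-s\le y_1<1-2u$.} Take $h(y)=(y+1)(y-y_1)$. It vanishes at $-1$ and $y_1$ and is negative between them. For $y\ge1$ we have $0<h(y)/y^2\le2(1+s)$. Hence \eqref{eq:quad} yields $1-u+V\le2(1+s)V$, which contradicts \eqref{eq:key}.

\emph{Case 3: $y_1<\min\{-s,1-2u\}$.} Take $h(y)=(y+s)^2$. The term of firm $1$ in $\Lambda(h)$ is negative, and $h(y)/y^2\le(1+s)^2$ on $[-1,-s]\cup[1,\infty)$. Hence $1-u+V\le(1-s)^2+(1+s)^2V$. Using $V<1-s$, we get
$$1-u<(1-s)(1+s+s^2)<(1-s)(1+2s),$$
which again contradicts \eqref{eq:key}.
\end{proof}

The adjustment rules of all non-gradient players enter the stability condition through the single number
$$\kappa=\Bigl(1-\sum_{i\notin\cG}\frac{w_i}{y_i}\Bigr)^{-1}.$$
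We set $\kappa=0$ if one of these $y_i$ vanishes, which can happen only for the dominant firm. The proof below shows that $\kappa$ is finite.

\begin{theorem}\label{thm:D}
For Model D, the matrix
$$B=\bigl(K_ip^*e_i\,(\delta_{ij}+\kappa w_i)\bigr)_{i,j\in\cG}$$
has only real eigenvalues, and the equilibrium is locally stable if and only if $\lambda_{\max}(B)<2$. If $\lambda_{\max}(B)>2$, then $J$ has a real eigenvalue less than $-1$. The only possible eigenvalue of $J$ on the unit circle is $-1$.
\end{theorem}

\begin{proof}
The last assertion follows from Lemma \ref{lem:ns}, since $1$ is never an eigenvalue. Applying \eqref{eq:det} to $J_0$, define the rational function
$$\kappa(z)=\Bigl(w_0+\sum_{i\in\cN\setminus\cG}\frac{\mu_iw_i}{z-1+\mu_i}\Bigr)^{-1}=\frac{\prod_{i\in\cN\setminus\cG}(z-1+\mu_i)}{w_0\Det(zI-J_0)}.$$
By Lemma \ref{lem:slow}, it is continuous and bounded on $(-\infty,-1]$. Moreover $\kappa(-1)=\kappa$. Let $B(z)$ be the matrix $B$ with $\kappa(z)$ in place of $\kappa$. Then
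\begin{equation}\label{eq:B}
\Det(B(z)-\lambda I)=\Bigl(1+\kappa(z)\sum_{i\in\cG}\frac{\mu_iw_i}{\mu_i-\lambda}\Bigr)\prod_{i\in\cG}(\mu_i-\lambda),
\end{equation}
and comparison with \eqref{eq:det} gives
\begin{equation}\label{eq:factor}
\Det(zI-J)=\Det(zI-J_0)\,\Det\bigl(B(z)-(1-z)I\bigr).
\end{equation}

We claim that $B(z)$ has only real eigenvalues for $z\le-1$. If no gradient player is dominant, the right side of \eqref{eq:B} is also obtained from the symmetric matrix $\diag(\mu_i)+\kappa(z)vv^T$, where $v_i=\sqrt{\mu_iw_i}$. Suppose instead that $\cG=\{1,\dots,m\}$, with firm $1$ dominant and $m\ge2$. By \eqref{eq:slow}, $1/\kappa(z)\ge1-V>0$. By \eqref{eq:H} and continuity, we may assume that $\mu_1<\mu_2<\dots<\mu_m$. The first factor in \eqref{eq:B} then changes sign in each of the intervals $(\mu_2,\mu_3),\dots,(\mu_m,\infty)$. This gives $m-1$ real eigenvalues, so the last one is real too. The claim follows.

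In particular, $\lambda_{\max}(B(z))-(1-z)$ is continuous on $(-\infty,-1]$ and tends to $-\infty$ as $z\to-\infty$. If $\lambda_{\max}(B)\ge2$, it vanishes at some $z\le-1$, and $z<-1$ if $\lambda_{\max}(B)>2$. By \eqref{eq:factor}, this $z$ is an eigenvalue of $J$.

Conversely, let $\lambda_{\max}(B)<2$. Multiply all the speeds $K_i$ by $\tau\in(0,1]$. This preserves \eqref{eq:H} and replaces $B$ by $\tau B$. By \eqref{eq:factor}, $-1$ is not an eigenvalue of $J$ for any such $\tau$, so no eigenvalue meets the unit circle. For small $\tau$ all eigenvalues are inside it, by Lemma \ref{lem:slow}. By continuity they are inside it for $\tau=1$.
\end{proof}

\subsection{Model P}

Here $B=KB_1$, where $B_1$ does not depend on $K$. The next theorem extends the conditions in \cite{Li,LiSu,LiJiang} for one gradient player, and the exclusion of Neimark--Sacker bifurcations, to markets of any size.

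\begin{theorem}\label{thm:P}
For Model P with $\alpha\ge2$, the unique positive equilibrium is locally stable if and only if $K<K^*$, where
$$\frac1{(\alpha-1)p^*}<K^*=\frac2{\lambda_{\max}(B_1)}<\infty.$$
For no value of $K$ does $J$ have an eigenvalue on the unit circle other than $-1$. If $\alpha=2$ and $W=\sum_{i\in\cG}w_i$, then
\begin{equation}\label{eq:Kstar}
K^*=\frac2{p^*(1+\kappa W)}\quad\text{for }|\cG|=1,\qquad K^*=\frac2{p^*\max\{1,\,1+\kappa W\}}\quad\text{for }|\cG|\ge2.
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:D}. Since $w_0+w_i>0$ for $i\in\cG$, we have $\Tr J\to-\infty$ as $K\to\infty$. Thus $E$ is unstable for large $K$, and $\lambda_{\max}(B_1)>0$. The lower bound for $K^*$ follows from Lemma \ref{lem:slow} and $e_i\le\alpha-1$. For $\alpha=2$ we have $e_i=1$ and $B_1=p^*(I+\kappa w\mathbf 1^T)$. Its eigenvalues are $p^*(1+\kappa W)$ and, with multiplicity $|\cG|-1$, $p^*$.
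\end{proof}

For example, let $\eta=1$ and $\alpha=2$, and let all firms be gradient players. Then $\kappa=1$, and the condition is $Kp^*\max\{1/2,\,1-\sum_is_i^2\}<1$. For identical firms this gives $K^*p^*=n/(n-1)$. So for $\alpha=2$ the constant in the bound $K^*p^*>1$ is the best possible.

With linear costs, Neimark--Sacker bifurcations are known to occur in duopoly \cite{Tram}, and adding naive firms is known to destroy stability \cite{Theo,AA}. Both phenomena persist for every exponent below $2$.

\begin{proposition}\label{prop:sharp}
For Model P with $\eta=1$ and $1\le\alpha<2$, let firm $1$ be a gradient player and let all its rivals be boundedly rational.
\begin{enumerate}
\item[(a)] For $n=2$ and suitable $c_1,c_2$, the equilibrium loses stability through a non-real pair of eigenvalues as $K$ increases.
\item[(b)] If all $c_i$ are equal and $n$ is large enough, the equilibrium is not locally stable for any $K>0$.
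\end{enumerate}
\end{proposition}

\begin{proof}
Put $\epsilon=\alpha-1\in[0,1)$.

(a) For a duopoly without rational players, \eqref{eq:chi} reads $\chi=\Omega\xi^2-T\xi+\Delta$, where
\begin{equation}\label{eq:duo}
T=(1+w_2)y_1+(1+w_1)y_2-w_1-w_2,\qquad\Delta=y_1y_2-w_1y_2-w_2y_1.
\end{equation}
Stability means $T>0$ and $\Delta>0$. With $y_2=1+2w_2$ we find
$$T=(1+w_2)(1+y_1)+2w_1w_2,\qquad\Delta-T=(1+w_1)(1+w_2)(3\rho-1),$$
where
$$\rho=\frac{-w_1w_2}{(1+w_1)(1+w_2)}=\frac{(s_1-s_2)^2}{(2s_1+\epsilon)(2s_2+\epsilon)}.$$
Any pair of shares is realized by taking $c_i=(1-s_i)/(\alpha s_i^{\alpha-1})$. Since $\epsilon(2+\epsilon)<3$, we have $\rho>1/3$ when $s_1$ is close to $1$. Then $\Delta>T$. As $K$ increases from $0$ to $\infty$, $T$ decreases from $+\infty$ to $2w_1w_2<0$. Stability is therefore lost at $T=0$, where $\Delta>0$ and $\chi$ has two nonzero imaginary roots.

(b) No firm is dominant, and every $w_i$ equals $w=\frac{n-2}{n(1+\epsilon(n-1))}$. By Theorem \ref{thm:M}(i), stability requires $(n-1)w/(1+2w)<1$. As $n\to\infty$, the left side tends to $1/\epsilon\in(1,\infty]$.
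\end{proof}

Following Fisher \cite{Fisher}, Li \cite[Propositions 1 and 3]{Li} compared the stable regions for linear and quadratic costs with the same coefficients, in the duopolies GR and GB. We make this comparison for every market size, every mixture of types and every $\alpha\ge2$. Let $\eta=1$ and $\bar p=\sum_ic_i/(n-1)$. By \eqref{eq:foc}, the linear costs $c_iq_i$ admit a positive equilibrium exactly when $c_i<\bar p$ for all $i$. Its price is $\bar p$ and its shares are $1-c_i/\bar p$.

\begin{proposition}\label{prop:enh}
For Model P with $\eta=1$ and $\alpha\ge2$, suppose that $c_i<\bar p$ for all $i$, and that some gradient player $j$ satisfies
\begin{equation}\label{eq:large}
\min\{c_j,\ \bar p-c_j\}\ge6(\alpha-1)\bigl(\alpha\bar p\,n^{1-\alpha}\bigr)^{1/\alpha}.
\end{equation}
Then the speeds $K$ that give local stability under the costs $c_iq_i$ form a proper subset of those that do so under the costs $c_iq_i^\alpha$. For fixed cost ratios, \eqref{eq:large} holds whenever the coefficients are sufficiently large.
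\end{proposition}

\begin{proof}
We first show that, in Model M, local stability implies
\begin{equation}\label{eq:six}
\mu_i\min\{1,\,1+w_i\}<6\qquad\text{for all }i\in\cN.
\end{equation}
In case (i) of Theorem \ref{thm:M} we even have $\mu_i<2$. In case (ii), put $A=I-J$. By \eqref{eq:det}, its principal submatrix indexed by $\cF$ has the eigenvalues $\lambda_k=2/(1+\beta_k)>0$. By \eqref{eq:inter}, $\lambda_1\ge\mu_i$ for all $i\in\cF$. By \eqref{eq:real}, $A$ has real eigenvalues $2/(1+\xi_k)\le\lambda_k$ for $2\le k\le r-1$. It has at most three further eigenvalues, and their real parts are less than $2$. Hence
$$A_{11}+\sum_{k=1}^r\lambda_k=\Tr A<6+\sum_{k=2}^{r-1}\lambda_k.$$
Since $A_{11}=\mu_1(1-u/w_0)\ge\mu_1(1-u)>0$, this proves \eqref{eq:six}.

For linear costs, $\mu_j=K\bar ps_j$ and $1+w_j=2(1-s_j)$. So \eqref{eq:six} gives
\begin{equation}\label{eq:lin}
K\min\{c_j,\ \bar p-c_j\}<6.
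\end{equation}
For the costs $c_iq_i^\alpha$, equation \eqref{eq:foc} reads $\alpha c_i=(p^*)^\alpha(1-s_i)s_i^{1-\alpha}$. The function $(1-s)s^{1-\alpha}$ is convex on $(0,1)$, being a product of positive, decreasing, convex functions. Summing over $i$ and using Jensen's inequality, we get $(p^*)^\alpha\le\alpha\bar p\,n^{1-\alpha}$. By \eqref{eq:large} and \eqref{eq:lin}, every speed that is stable for linear costs therefore satisfies $K<1/((\alpha-1)p^*)<K^*$.

The last assertion holds because the two sides of \eqref{eq:large} are homogeneous in the coefficients, of degrees $1$ and $1/\alpha$.
\end{proof}

Condition \eqref{eq:large} is only sufficient. The exact comparison for a given market follows from Theorems \ref{thm:M} and \ref{thm:P}.

\subsection{Models GR, GB, GL, GA and GG}

We return to the setting of \cite{Li}, where $n=2$, $\eta=1$ and $\alpha=2$. Firm $1$ is now a gradient player, dominant or not. The second letter of the model indicates whether firm $2$ is a rational, boundedly rational, LMA, adaptive or gradient player. By \eqref{eq:foc},
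$$s:=s_1=\frac{\sqrt{c_2}}{\sqrt{c_1}+\sqrt{c_2}},\qquad p^*=\sqrt2\,(c_1c_2)^{1/4}.$$
Substituting $w_1=s(1-2s)$ and $w_2=(1-s)(2s-1)$ in \eqref{eq:Kstar} gives
\begin{align*}
K^*_{GR}&=\frac{3-2s}{2p^*(1-s)},&K^*_{GA}&=\frac{(3-2s)(2-L_2)}{p^*(1-s)\bigl(4-2L_2-(2s-1)^2\bigr)},\\
K^*_{GL}&=\frac{4-5s+2s^2}{p^*(1-s)(2+s-2s^2)},&K^*_{GG}&=\frac2{p^*}\quad(K_1=K_2).
\end{align*}
The threshold for Model GB is $K^*_{GA}$ with $L_2=1$.

For Model GG with arbitrary speeds, the condition is $T>0$ and $\Delta>0$ in \eqref{eq:duo}. If $c_1\ne c_2$, choose the speeds so that $y_1=w_1/(1+w_2)$ and $y_2=w_2/(1+w_1)$. This is possible because $\Omega>0$ makes both values exceed $-1$. Then $T=0$ and $\Delta=\rho\Omega>0$, so $J$ has a non-real pair on the unit circle. Hence \eqref{eq:H} cannot be omitted from Theorem \ref{thm:D}.

Some size condition is also needed in Proposition \ref{prop:enh}. For Model GG with $c_1=c_2=1$ and $K_1=K_2=K$, we have $J=(1-K)I$ under linear costs and $J=(1-\sqrt2K)I$ under quadratic costs. This example shows that the inclusion stated in \cite[Proposition 7]{Li} requires such a condition as well.

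\section{Global Stability}

In this section the demand and costs are those of \cite{Li}, while the number and types of the firms remain arbitrary. For the price $1/Q$ and convex costs, Elkind, Ghosh and Goldberg \cite{EGG} proved global convergence of continuous-time best responses and of related averaging schemes. The next theorem permits simultaneous full steps and all five types of players. Its proof uses Thompson's logarithmic distance \cite{Thompson} to the equilibrium as a Lyapunov function.

\begin{theorem}\label{thm:global}
For Model M with $\eta=1$ and $C_i(q_i)=c_iq_i^2$, suppose that $K_i\le1/\sqrt{2c_i}$ for all $i\in\cG$. Then every trajectory with positive outputs at periods $0$ and $1$ stays positive and converges to $E$. This applies, in particular, to every positive initial state with $q_i(0)\le1/(2c_iK_i)$ for all $i\in\cG$.
\end{theorem}

\begin{proof}
A prime denotes the value at the next period. When treating one firm we omit its index, write $Y$ for the total output of its rivals, and put $\sigma=q/(q+Y)\in(0,1)$.

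A gradient player chooses
$$q'=q-2cKq^2+K\sigma(1-\sigma)\le\frac1{8cK}+\frac K4\le\frac1{4cK},$$
and $q'>0$ if $q\le1/(2cK)$. The other rules preserve positivity. Therefore the set
$$\mathcal D=\{q\in(0,\infty)^n:\ q_i\le1/(4c_iK_i)\text{ for all }i\in\cG\}$$
is invariant and contains $q(1)$. Define
$$M(q)=\max_i\max\{q_i/q_i^*,\ q_i^*/q_i\}.$$
We claim that $M(q')<M(q)$ for every $q\in\mathcal D$ other than $E$. Write $M=M(q)>1$. For each firm, both $q/q^*$ and $Y/Y^*$ lie in $[1/M,M]$, and we must show that $q'/q^*\in(1/M,M)$.

\emph{Adaptive players.} Logarithmic differentiation of $Y=2cR(R+Y)^2$ gives
$$\frac{{\rm d}\log R}{{\rm d}\log Y}=\frac{R-Y}{3R+Y}\in(-1,1/3).$$
Hence $R(Y)/q^*\in(1/M,M)$. Since $L>0$, the same is true of $q'/q^*$.

\emph{LMA players.} Here $q'=(2q+Y)/(2+2cQ^2)$. With $\theta=cQ^2/(1+cQ^2)\in(0,1)$, the elasticities of $q'$ with respect to $q$ and $Y$ are
$$\ell_1=\frac{2\sigma}{1+\sigma}-2\theta\sigma,\qquad\ell_2=\frac{1-\sigma}{1+\sigma}-2\theta(1-\sigma).$$
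Both
$$\ell_1+\ell_2=1-2\theta\qquad\text{and}\qquad\ell_1-\ell_2=(1-\theta)\frac{3\sigma-1}{1+\sigma}+\theta\Bigl(1-\frac{4\sigma^2}{1+\sigma}\Bigr)$$
lie in $(-1,1)$, so $|\ell_1|+|\ell_2|<1$. Integration along the segment from $(\log q^*,\log Y^*)$ to $(\log q,\log Y)$ gives $|\log(q'/q^*)|<\log M$.

\emph{Gradient players.} Let $s$ be the equilibrium share of the firm, and put
$$a=q/q^*,\qquad b=Y/Y^*,\qquad d=sa+(1-s)b,\qquad v=b/d^2,\qquad k=2cKq^*.$$
By \eqref{eq:foc}, $2c(q^*)^2=s(1-s)$, and the rule becomes
\begin{equation}\label{eq:grad}
a'=(1-ka)\,a+ka\,v.
\end{equation}
We have $ka\le1/2$ on $\mathcal D$, and $k^2=2cK^2s(1-s)\le s(1-s)$. Thus $a'$ is a convex combination of $a$ and $v$ with positive weights. It follows that $a'<M$ if $v<M$, and that $a'>1/M$ if $v>1/M$. Two cases remain.

Suppose that $v\ge M$. Then $d^2\le b/M\le\min\{1,b^2\}$. As $d$ is a convex combination of $a$ and $b$ with positive weights, $a\le d\le1$. Put $\varrho=\sqrt{av}=\sqrt{ab}/d$. Then $a\le\varrho\le\sqrt{b/a}\le M$. The inequality $d\ge2\sqrt{s(1-s)ab}$ gives $k\le1/(2\varrho)$. Hence
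$$a'=a+k(\varrho^2-a^2)\le a+\frac12\Bigl(\varrho-\frac{a^2}\varrho\Bigr)\le a+\frac12\Bigl(M-\frac{a^2}M\Bigr)=M-\frac{(M-a)^2}{2M}<M.$$

Suppose that $v\le1/M$. Then $d^2\ge bM\ge\max\{1,b^2\}$, so $a\ge d\ge1$ and $v\ge1/(Ma^2)$. Since $v<a$ and $ka\le1/2$, equation \eqref{eq:grad} yields
$$Ma'\ge\frac{M(a+v)}2\ge\frac{Ma+a^{-2}}2\ge\frac{a^2+a^{-2}}2\ge1.$$
Equality throughout would force $M=a=1$. Therefore $a'>1/M$.

\emph{Rational players.} Suppose that $M'=M(q')\ge M$. By the preceding cases, this maximum is attained by a rational player. Its rivals satisfy $Y'/Y^*\in[1/M',M']$. The bound on the elasticity of $R$ then gives $q'/q^*=R(Y')/q^*\in(1/M',M')$, a contradiction. This proves the claim.

From period $1$ on, the trajectory stays in the compact set $\{q\in\mathcal D:M(q)\le M(q(1))\}$, and $M(q(t))$ decreases to a limit $M_\infty$. The map is continuous on $\mathcal D$, so any limit point $\bar q$ satisfies $M(\bar q')=M(\bar q)=M_\infty$. By the claim, $\bar q=E$.
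\end{proof}

The bound on $K_i$ involves only the firm's own cost. We do not know its best constant, but the bound cannot be more than doubled. Indeed, in each of the five duopolies with $c_1=c_2=c$, the matrix $J$ has the eigenvalue $1-K_1\sqrt{2c}$. So $E$ is unstable for $K_1>2/\sqrt{2c}$.

\end{document}
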